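# Tight Competitive Ratios against Envy-Free Pricing with General Supply Constraints for Unit Demand Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal envy-free revenue is the usual benchmark for truthful mechanisms that have no prior on the valuations. We determine how much of it can be collected from unit demand consumers when there are $m$ types of items and production is limited by an arbitrary independence system. The benchmark is the best envy-free outcome that sells at least $B\ge2$ copies of each item it sells. Competitive ratios are worst case over the number of consumers and the independence system, and running time is unrestricted. We prove the following. 1) The optimal ratio is $\Theta(1+\ln m/\ln(2+B/\ln m))$ for all $m,B\ge2$, and it is $(1+o(1))\ln m$ for fixed $B$. This holds both for truthfulness in expectation and for universal truthfulness. 2) If each consumer values, and may bid on, at most $k$ items, the optimal ratio for truthfulness in expectation is $O(k)$. When $m=B^{\gamma}$ with $\gamma$ not an integer, it converges to exactly $\min\{k,\lceil\gamma\rceil\}$ as $B$ grows. 3) For universal truthfulness and $k\ge2$, the ratio instead approaches $k^k/(k-1)^{k-1}$ as first $B$ and then $\gamma$ grow. All lower bounds hold with unlimited supply.

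**Keywords** envy-free pricing, truthful mechanism, competitive ratio, independence system

## 1 Introduction

A seller with limited resources has to decide what to produce and what to charge. Im, Lu and Wang [1] modeled this as envy-free pricing [2] over an independence system. The seller picks a producible collection of items, together with prices at which every consumer can be given a favorite item. Their algorithms take the valuations as input. A real seller has to obtain the valuations from the consumers, who will misreport them if that leads to a better deal.

Envy-free revenue is studied largely as a benchmark for this harder task. With one type of item the comparison is well understood. No truthful mechanism can compete with a price tailored to a single buyer, so the benchmark is required to sell at least $B\ge2$ copies [3]. With unlimited supply, the best competitive ratio is about $2.42$ for $B=2$ [4], and it tends to $1$ as $B$ grows. Constant ratios survive under symmetric downward closed constraints [5].

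This paper makes the comparison in the full model of [1], with $m$ types of items, unit demand consumers and an arbitrary independence system. We impose the requirement of [3] item by item: the benchmark must sell at least $B$ copies of whatever it sells. One might expect a large $B$ to make incentives harmless again, since every price is then supported by many consumers. This turns out to be false. A constant ratio is possible only when $B$ is polynomial in $m$, and in that range the limiting ratio rises in integer steps.

*Our Results.* Table 1 lists the optimal competitive ratios. The sharpest statement is Theorem 3. Suppose that each consumer values, and may bid on, at most $k$ items, and that $m=B^\gamma$ for a non-integer $\gamma>0$. Then the optimal ratio of mechanisms that are truthful in expectation converges to
$$\min\{k,\lceil\gamma\rceil\}$$
as $B\to\infty$. Theorem 1 determines the ratio for unrestricted valuations up to a constant factor for all $m$ and $B$. Theorems 4 and 5 concern universal truthfulness. They show that the loss $e_k=k^k/(k-1)^{k-1}$ of the random partition used in [1] is optimal when $m$ is a large power of a large $B$. In that range the two notions of truthfulness are separated, by $2$ against $4$ when $k=2$.

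**Table 1.** Optimal Competitive Ratios

| Consumers | Range | Truthful in expectation | Universally truthful |
|---|---|---|---|
| General | all $m,B\ge2$ | $\Theta\big(1+\frac{\ln m}{\ln(2+B/\ln m)}\big)$ | same |
| General | $B=o(\ln m)$ | $(1+o(1))\ln m$ | same |
| General | $\ln m\ll B=m^{o(1)}$ | $(1+o(1))\frac{\ln m}{\ln(B/\ln m)}$ | same |
| General | $m=B^\gamma$ | $\lceil\gamma\rceil+o(1)$ | same |
| At most $k$ items | $m=B^\gamma$ | $\min\{k,\lceil\gamma\rceil\}+o(1)$ | tends to $e_k$ as $\gamma\to\infty$ |
| At most $k$ items | any $B\ge2$, worst $m$ | between $k$ and $O(k)$ | at least $e_k$ |

Note: The $o(1)$ terms refer to $m\to\infty$, $\gamma$ is not an integer, and $e_k$ is defined for $k\ge2$.

The upper bounds hold for every independence system and do not depend on the number of consumers or the range of their values. The lower bounds use unlimited supply and consumers drawn independently from one known distribution. They need no complexity assumption. We claim polynomial running time only in Theorem 4, which uses the approximation oracle of [1]. Our mechanisms need not output envy-free outcomes; requiring this rules out constant ratios even for one item [6].

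We use several known ideas. Random sampling comes from [3, 7], and penalizing complex pricings from [8]. Lemma 3 combines the random reserve price of [2] with the sampling scheme of [9]. Lemma 6 uses a perturbation in the spirit of the isolation lemma [10], and Lemma 7 uses biased sampling as in [11]. Geometrically growing groups of consumers appear in hardness proofs for pricing [12, 13]. Theorem 5 adapts the multi-scale acyclic constructions of [14, 15].

*Related Works.* For known valuations and an $\alpha$-approximation oracle, [1] gives $O(\alpha\log n)$ and $O(\alpha k)$ approximations, the first with a stronger oracle. These build on [2] and [16], and hardness results appear in [12, 13]. For private valuations and several items, the closest works are those of Goldberg and Hartline [7] and Balcan *et al.* [8]. They analyze random sampling with unlimited supply when the optimum exceeds the largest value by a factor at least linear in $m$. This corresponds roughly to our first step, $\gamma<1$. For a fixed stock of items, Guruswami *et al.* [2] give an $O(\log h)$-competitive mechanism for values in $[1,h]$, and Bornstein *et al.* [17] trade revenue against welfare. The results of [4, 5, 11] concern consumers with a single private number.

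## 2 Preliminaries

Throughout, $m,B\ge2$, and $\varepsilon\le1/20$ is the reciprocal of an integer.

### 2.1 Envy-Free Pricing and Supply Constraints

There are $n$ consumers. Consumer $i$ has value $v_{ij}\ge0$ for a copy of item $j\in[m]$ and receives at most one copy. Her utility is her value minus her payment. Let $S_i=\{j: v_{ij}>0\}$.

The supply constraint is a nonempty downward closed set $\mathcal I\subseteq\mathbb Z_{\ge0}^m$. An allocation is *feasible* if its vector of copy counts lies in $\mathcal I$. This is the independence system of [1], written in terms of counts. Unlimited supply means $\mathcal I=\mathbb Z_{\ge0}^m$.

Let $p$ price a set $J$ of items, with all other items priced at $\infty$. Consumer $i$ *demands* $j\in J$ if $v_{ij}-p_j$ is nonnegative and is her largest utility over $J$. An allocation is *envy-free* at $p$ if every served consumer demands her item and no unserved consumer has positive utility for any item.

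**Definition 1** (Benchmark). *$\mathrm{OPT}_B$ is the largest revenue of a feasible envy-free outcome in which each item has either no buyer or at least $B$ buyers.*

Our upper bounds hold against a larger class of solutions.

**Definition 2** (Sale). *A sale consists of positive prices $p^*$ on a set of items and disjoint sets $C_j$ of buyers, such that each member of $C_j$ demands $j$ and $(|C_j|)_j\in\mathcal I$. Its revenue is $Q=\sum_jp_j^*|C_j|$. It is a $B$-sale if each of its items has at least $B$ buyers.*

There is a $B$-sale of revenue $\mathrm{OPT}_B$. Restricting a sale to some of its items gives another sale.

### 2.2 Truthful Mechanisms

A mechanism knows $n,m,B$ and $\mathcal I$. It maps reports, possibly at random, to a feasible allocation and nonnegative payments. No consumer pays more than her reported value for what she receives. The mechanism is *truthful in expectation* if reporting the truth maximizes each consumer's expected utility, whatever the others report. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms. It is *$\rho$-competitive* if its expected revenue is at least $\mathrm{OPT}_B/\rho$ on every input.

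**Definition 3** (Optimal Ratio). *Restrict valuations and reports to have at most $k$ positive entries. Then $\rho_k(m,B)$ is the supremum, over $n$ and $\mathcal I$, of the best competitive ratio of a mechanism that is truthful in expectation. The analogue for universal truthfulness is $\rho^u_k(m,B)$. We omit $k$ when there is no restriction.*

Both quantities are nondecreasing in $k$, and $1\le\rho_k\le\rho_k^u$.

We often mix mechanisms. If their expected revenues satisfy $\sum_a w_a\mathrm{Rev}_a\ge Q$, then running mechanism $a$ with probability proportional to $w_a$ earns at least $Q/\sum_aw_a$.

### 2.3 Walrasian Equilibria and Sampling

Fix reserve prices $r$ and a downward closed family of production vectors. *VCG with reserves* chooses an allocation in the family that maximizes the sum of $v_{ij}-r_j$ over assigned pairs. A buyer of $j$ pays $r_j$ plus the loss that her presence causes in the other consumers' part of this sum. This mechanism is deterministic and truthful. By downward closure, every buyer pays at least the reserve.

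Suppose that the family is given by capacities $c_j$. Linear programming duality for bipartite matching then yields prices $q\ge r$ at which the chosen allocation is envy-free, with $q_j=r_j$ whenever $j$ is not sold out. These are Walrasian prices with reserves, as in [1, 2].

To *sample at rate $\varepsilon$* is to put each consumer in a set $X$ independently with probability $\varepsilon$. The others form the *market* $Z$. Members of $X$ are never served.

**Lemma 1.** *Fix a set $T$ of consumers and $\Lambda>0$. With probability at least $1-e^{-\Lambda}$,*
$$|T\cap Z|\ge(1-2\varepsilon)\frac{|T\cap X|}{\varepsilon}-\frac{\Lambda}{\varepsilon^2}.\tag{1}$$
*With the same probability, (1) holds simultaneously for all prefixes $T$ of a fixed list of consumers.*

*Proof.* Along the list, $(1+\varepsilon)^{|T\cap X|}(1+\varepsilon^2)^{-|T|}$ is a nonnegative martingale of mean $1$. By the maximal inequality, it stays below $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. Taking logarithms gives $(\varepsilon-\varepsilon^2/2)|T\cap X|\le\varepsilon^2|T|+\Lambda$, which implies (1). □

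We also use the fact that a binomial variable of mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.

## 3 General Unit Demand Case

### 3.1 Items with Many Buyers

The best pricing for a sample may fail on the market, because its cheap items may have been chosen to avoid exactly those rich consumers who were sampled. We therefore penalize a pricing by its number of items times its highest price. Put
$$\lambda=\ln\frac{mB}{\varepsilon},\qquad K=\frac{10\lambda}{\varepsilon^2},\qquad R=\Big\lfloor\frac{\varepsilon B}{2K}\Big\rfloor.\tag{2}$$

> **Algorithm** Mech-Large
>
> **Input**: reports $v$, system $\mathcal I$, parameters $B,\varepsilon$.
>
> 1. Discard every item of which $B$ copies alone cannot be produced.
> 2. Sample at rate $\varepsilon$. Let $H$ be the maximum, over the remaining items $j$, of the $\lceil\varepsilon B/2\rceil$-th highest value for $j$ in $X$. Stop if $H$ is undefined or zero.
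> 3. A *plan* is a vector $c\in\mathcal I$ with support $J$ and prices $p\in[0,H]^J$, such that $X$ contains disjoint sets $X_j$ of at least $\varepsilon c_j$ consumers who demand $j$.
> 4. Choose a plan with the largest *score* $p\cdot c-K|J|\max_jp_j$. The empty plan has score $0$.
>
> **Output**: VCG on $Z$ with capacities $c$ and reserves $(1-\varepsilon)p$.

The plan depends only on $X$, so the mechanism is universally truthful.

**Lemma 2.** *Suppose that $R\ge2$. For every $B$-sale of revenue $Q$, the expected revenue of Mech-Large is at least $(1-10\varepsilon)Q/L$, where $L=\lfloor\log_Rm\rfloor+1$.*

*Proof.* Assume $Q>0$. The hypothesis gives $K\le\varepsilon B/4$, and in particular $B\ge4/\varepsilon^3$. Let $\Phi$ be the largest score. Offering $\lceil B/2\rceil$ copies of the item that defines $H$ at price $H$ is a plan. Hence $\Phi\ge HB/4$, and
$$KH\le\varepsilon\Phi.\tag{3}$$

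Let $H^*$ be the maximum, over the remaining items, of the $B$-th highest value among all consumers. Every price in the sale is at most $H^*$. Let $G_1$ be the event $H\ge H^*$. It holds if $X$ contains at least $\varepsilon B/2$ of the top $B$ consumers of the item defining $H^*$. By Chebyshev's inequality, it fails with probability at most $4/(\varepsilon B)\le\varepsilon$. Each remaining item has fewer than $B$ values above $H^*$. Thus on $G_1$ the number $H$ lies in a set $\mathcal H$ of at most $mB$ numbers that does not depend on $X$.

*Step 1: some plan has a large score.* Let $\hat c_j=\min\{|C_j|,|C_j\cap X|/\varepsilon\}$ and $\hat Q=\sum_jp_j^*\hat c_j\le Q$. We have $\mathbb E[|C_j|-\hat c_j]\le\sqrt{|C_j|/\varepsilon}\le\varepsilon|C_j|$, so $\mathbb E[Q-\hat Q]\le\varepsilon Q$.

Number the items of the sale by nonincreasing price. For $g\in[L]$, let band $g$ consist of the items with $R^{g-1}\le j<R^g$. On $G_1$, each band gives a plan with prices $p^*$ and quantities $\hat c$.

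The penalty of a nonempty band $g$ is at most $KR^gp^*_{R^{g-1}}$. There are at least $R^{g-1}/2$ items with $R^{g-2}<j\le R^{g-1}$, and each costs at least $p^*_{R^{g-1}}$. These ranges are disjoint for different $g$. So the penalties sum to at most
$$2KR\sum_jp_j^*\le 2KR\,Q/B\le\varepsilon Q.$$
Therefore, on $G_1$,
$$L\Phi\ge\hat Q-\varepsilon Q.\tag{4}$$

*Step 2: test sets.* For $H'\in\mathcal H$ and integers $t,a\ge1$, put $\delta=\varepsilon2^{-a}H'/(12m)$. Choose a set $J$ of $t$ items, a nonempty $U\subseteq J$, and prices $\tilde p\in[0,H']^J$ that are multiples of $\delta$. The associated *test set* is
$$T=\Big\{i:\ \max_{j\in U}(v_{ij}-\tilde p_j)\ge M_i-\delta\Big\},\qquad M_i=\max\Big\{0,\max_{j\in J\setminus U}(v_{ij}-\tilde p_j)\Big\}.$$
For given $H',t,a$ there are at most $(26m^22^a/\varepsilon)^t$ test sets. Let $G_2$ be the event that every test set satisfies (1) with $\Lambda=t(3\lambda+2a)$. Since $e^{3\lambda+2a}\ge52m^3B4^a/\varepsilon^2$, this event fails with probability at most
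$$mB\sum_{a,t\ge1}\Big(\frac{\varepsilon}{2mB\,2^a}\Big)^t\le\varepsilon.$$

*Step 3: on $G_1\cap G_2$, the revenue is nearly $\Phi$.* Let $(c,p)$ be the chosen plan, with support $J$, $t=|J|$ and $h=\max_jp_j$. Let $q$ be Walrasian prices for the VCG allocation on $Z$, and put $d_j=p_j-q_j$. Then $d_j\le\varepsilon p_j$, with equality if $j$ is not sold out.

Fix $\theta\in(0,h)$, and let $u(\theta)$ be the number of unsold copies with $p_j\ge\theta$. Take $H'=H$ and $a=\lceil\log_2(H/\theta)\rceil$, so that $3\delta\le\varepsilon\theta/(4m)$. There are at most $m$ numbers $d_j$. Hence $[\varepsilon\theta/2,\varepsilon\theta]$ contains an open interval $(y,y+3\delta)$ that avoids all of them. Let $U=\{j:d_j\ge y+3\delta\}$. Every item counted by $u(\theta)$ is in $U$, and every item in $U$ has $p_j\ge\theta/2$.

Suppose $U\ne\varnothing$, as otherwise $u(\theta)=0$. Round $p$ down to multiples $\tilde p$ of $\delta$, and let $T$ be the resulting test set. Every consumer who demands an item of $U$ at $p$ belongs to $T$. Thus $|T\cap X|\ge\varepsilon\sum_{j\in U}c_j$.

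On the other hand, consider any $i\in T$ at prices $q$. Some item of $U$ gives her utility at least $(M_i-2\delta)+(y+3\delta)$. Every item outside $U$, and buying nothing, gives her at most $M_i+y$. So every member of $T\cap Z$ is sold an item of $U$. By (1),
$$u(\theta)\le\sum_{j\in U}c_j-|T\cap Z|\le2\varepsilon\sum_{j:\,p_j\ge\theta/2}c_j+\frac{t(3\lambda+2a)}{\varepsilon^2}.$$

We integrate this over $\theta\in(0,h)$. The first term contributes at most $4\varepsilon\,p\cdot c$. For the second, use $\int_0^ha\,d\theta\le h(3+\log_2(H/h))$ and
$$th\log_2\frac Hh=th\log_2t+th\log_2\frac H{th}\le\tfrac32\lambda th+H.$$
As $\lambda\ge3$, the second term contributes at most $8\lambda(th+H)/\varepsilon^2\le(1-4\varepsilon)K(th+H)$.

The integral of $u$ is the total $p$-price of the unsold copies. Every sold copy earns at least its reserve. By (3), the revenue is therefore at least
$$(1-\varepsilon)(1-4\varepsilon)(\Phi-KH)\ge(1-6\varepsilon)\Phi.$$

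Finally, $\mathbb E[\hat Q\,\mathbf 1_{G_1\cap G_2}]\ge(1-3\varepsilon)Q$. With (4), the expected revenue is at least $(1-6\varepsilon)(1-4\varepsilon)Q/L$. □

### 3.2 Sales with Few Buyers

**Lemma 3.** *For every $N\ge1$ there is a universally truthful mechanism whose expected revenue is at least $(1-5\varepsilon)Q/(\ln N+7/\varepsilon^2)$ for every $2$-sale with revenue $Q$ and at most $N$ buyers.*

*Proof.* Let $a_i$ be the largest value of consumer $i$ for a producible item. For the analysis, assume $a_1\ge a_2\ge\cdots$. Let $W(T)$ be the largest total value of a feasible allocation of at most $N$ copies to $T$, and let $W=W([n]\setminus\{1\})$. Every price in a $2$-sale is at most $a_2$, so $Q\le W+a_2$.

We mix three mechanisms. The last two sample at rate $\varepsilon$ and stop if $W(X)=0$.

1. Run VCG for a single copy of any producible item, without reserves. It earns $a_2$.
2. Do the same on $Z$ with the uniform reserve $W(X)$.
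3. Run VCG on $Z$ over feasible allocations of at most $N$ copies. Use a uniform reserve $r\in[\varepsilon W(X)/N,\,W(X)]$ whose logarithm is uniformly distributed.

It suffices to show that
$$\frac5{\varepsilon^2}\mathrm{Rev}_1+\frac2\varepsilon\mathrm{Rev}_2+\ln\frac N\varepsilon\cdot\mathrm{Rev}_3\ge(1-5\varepsilon)(W+a_2).\tag{5}$$
If $a_2\ge\varepsilon^2W/4$, the first term is enough. Otherwise fix an allocation attaining $W$. The value of its sampled part has mean $\varepsilon W$ and variance at most $\varepsilon a_2W$. With probability at least $1-2\varepsilon$, this value is within $\varepsilon W/2$ of its mean and $1\notin X$. In that case $\varepsilon W/2\le W(X)\le W$ and $W(Z)\ge(1-2\varepsilon)W$.

Fix such a sample. If some $i\in Z$ has $a_i>W(X)$, the second mechanism earns at least $\varepsilon W/2$. If not, let $F(r)$ be the optimal VCG objective in the third mechanism. For almost every $r$, the number of copies sold is $-F'(r)$. Also $F(W(X))=0$. The expected revenue over $r$ is thus at least
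$$\frac{F(\varepsilon W(X)/N)}{\ln(N/\varepsilon)}\ge\frac{W(Z)-\varepsilon W(X)}{\ln(N/\varepsilon)}\ge\frac{(1-3\varepsilon)W}{\ln(N/\varepsilon)}.$$
Averaging over the sample proves (5). □

### 3.3 Lower Bound

An envy-free pricing can withdraw the few cheap items that rich consumers like. A truthful mechanism is limited by the fact that a rich consumer can pose as a poor one.

**Lemma 4.** *Let $R>1$, and let $T_0\supseteq\cdots\supseteq T_{L-1}$ be sets of items. Type $l$ values the items of $T_l$ at $R^{-l}$ and all others at $0$. Fix a mechanism that is truthful in expectation and accepts these types, a consumer, and the other reports. If $t_l$ is her expected payment on reporting type $l$, then $\sum_lR^lt_l\le R/(R-1)$.*

*Proof.* Let $x_l$ be the probability that she receives an item of $T_l$ on reporting type $l$. Set $x_L=t_L=0$. Type $l$ does not gain by reporting type $l+1$, and type $L-1$ has nonnegative utility. So $R^{-l}x_l-t_l\ge R^{-l}x_{l+1}-t_{l+1}$ for all $l<L$. Multiplying by $R^l$ and summing gives
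$$\Big(1-\frac1R\Big)\sum_lR^lt_l\le\sum_lR^l(t_l-t_{l+1})\le x_0\le1.\qquad\square$$

**Lemma 5.** *Let $R>1$ and $L\ge1$. If*
$$m\ge7L\varepsilon^{-4}R^L\exp\Big(\frac{4B}{\varepsilon^2(R-1)}\Big),$$
*then $\rho(m,B)\ge(1-5\varepsilon)(1-1/R)L$, even with unlimited supply.*

*Proof.* Let $\Sigma=\sum_{l<L}R^l$, $n=\lceil B\Sigma/\varepsilon^3\rceil$ and $\mu=n/\Sigma$. Then $B/\varepsilon^3\le\mu\le2B/\varepsilon^3$. Form disjoint pools $0,\dots,L-1$ of $\lfloor m/L\rfloor$ items each.

The consumers are independent. Each one marks every item of pool $l$ independently with probability $q_l=2B/(\varepsilon\mu R^l)\le1/2$. Independently of her marks, she has *level* $l$ with probability $R^l/\Sigma$. She then has value $R^{-l}$ for her marked items in pools $l,\dots,L-1$, and $0$ for all other items. Conditioning on her marks and applying Lemma 4 shows that every mechanism earns at most $\mu R/(R-1)$ in expectation.

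We now construct an envy-free outcome. Go through the items of pool $l$ one at a time. Accept an item if no consumer of level less than $l$ marked it and at least $B$ unserved consumers of level $l$ did. Sell it to $B$ of them at price $R^{-l}$. Price all other items at $\infty$. No consumer has positive utility for any item, and each buyer has utility $0$. So the outcome is envy-free.

Fix $l$. By Chebyshev's and Markov's inequalities, the following both hold with probability at least $1-2\varepsilon$: at least $(1-\varepsilon)\mu R^l$ consumers have level $l$, and at most $\mu R^l/(\varepsilon(R-1))$ have a smaller level. Condition on such levels.

Until $(1-2\varepsilon)\mu R^l$ consumers of level $l$ have been served, at least $\varepsilon\mu R^l$ remain. The number of these who mark the next item is binomial with mean at least $2B$. Since $1-q_l\ge e^{-2q_l}$, the next item is accepted with conditional probability at least
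$$\sigma=\tfrac12\exp\Big(-\frac{4B}{\varepsilon^2(R-1)}\Big).$$
At most $\lceil\mu R^l/B\rceil\le3R^L/\varepsilon^3$ acceptances are needed, and the pool has at least $3R^L/(\varepsilon^4\sigma)$ items. By Markov's inequality, the pool suffices with probability at least $1-\varepsilon$.

Each level therefore contributes at least $(1-3\varepsilon)(1-2\varepsilon)\mu$ in expectation. Thus $\mathbb E[\mathrm{OPT}_B]\ge(1-5\varepsilon)L\mu$. □

### 3.4 The Optimal Ratio

**Theorem 1.** *For all $m,B\ge2$, both $\rho(m,B)$ and $\rho^u(m,B)$ are*
$$\Theta\Big(1+\frac{\ln m}{\ln(2+B/\ln m)}\Big),$$
*with absolute constants. Moreover, as $m\to\infty$, both equal*

*1) $(1+o(1))\ln m$, if $B=o(\ln m)$;*

*2) $(1+o(1))\ln m/\ln(B/\ln m)$, if $B/\ln m\to\infty$ and $\ln B=o(\ln m)$.*

*Proof.* Write $\beta=B/\ln m$ and fix $\varepsilon$.

For the lower bounds, take $R=1+\varepsilon+4\beta/\varepsilon^3$ and $L=\lfloor(1-2\varepsilon)\ln m/\ln R\rfloor$. The exponential factor in Lemma 5 is at most $m^\varepsilon$. Also $7L\varepsilon^{-4}\le m^\varepsilon$ once $m$ exceeds a constant depending only on $\varepsilon$. For such $m$,
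$$\rho(m,B)\ge(1-5\varepsilon)(1-1/R)L.$$
With $\varepsilon=1/20$ and the trivial bound $\rho\ge1$, this gives the lower bound for all $m$ and $B$. In case 1), $R\to1+\varepsilon$ and $(1-1/R)/\ln R\ge1/R$. In case 2), $R\to\infty$ and $\ln R=(1+o(1))\ln\beta=o(\ln m)$. In both cases we obtain the claimed value up to a factor $1-O(\varepsilon)$.

For the upper bounds, let $R$ be as in (2). When $\beta\ge1$ we have $\lambda\le2(1+\ln(\beta/\varepsilon))\ln m$. Hence
$$R\ge\beta^{1-o(1)}\quad\text{as }\beta\to\infty,\text{ uniformly in }m.\tag{6}$$
Lemma 2 now gives case 2) up to a factor $1+O(\varepsilon)$. With $\varepsilon=1/20$, it also gives the general bound whenever $\beta$ exceeds an absolute constant.

It remains to prove $\rho^u(m,B)\le(1+O(\varepsilon))\ln m+O_\varepsilon(1)$ for every $B\ge2$. Let $B_1=\lceil Cm^\varepsilon\rceil$, where $C$ is large in terms of $\varepsilon$. Split an optimal sale into the items with at least $B_1$ buyers and the rest. By (6), Lemma 2 with parameter $B_1$ has ratio $O(1/\varepsilon)$ against the first part. Lemma 3 with $N=mB_1$ has ratio $(1+O(\varepsilon))\ln m+O_\varepsilon(1)$ against the second. Mixing the two mechanisms gives the bound.

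Since $\varepsilon$ is arbitrary, cases 1) and 2) follow. □

## 4 Bounded Set Size

In this section and the next, valuations and reports have at most $k$ positive entries.

Both mechanisms in this section *assign* each market consumer to at most one item. Each item on which she bids a positive amount is chosen with probability exactly $1/k$, independently of all other random choices. Her other bids are then ignored.

Suppose that the rest of the mechanism is truthful in her one remaining bid. Then the whole mechanism is truthful in expectation. Indeed, her expected utility is $\frac1k\sum_jU_j(b_j)$, summed over the items she bids on, and $U_j$ does not depend on her other bids. If $v_{ij}>0$, then $U_j$ is maximized at $b_j=v_{ij}$, where it is nonnegative. If $v_{ij}=0$, then $U_j\le0$.

### 4.1 Upper Bounds

Here $m$ may be arbitrarily large compared with $B$, so we do not rely on the sample to choose a production vector. The sample only sets a price cap for each item. Prices and quantities are optimized on the market itself, and a random perturbation makes it unlikely that a buyer can lower her price. Put $\tau=8/\varepsilon^3$.

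> **Algorithm** Mech-BSS
>
> **Input**: reports $v$, system $\mathcal I$, parameters $B,k,\varepsilon$.
>
> 1. Sample at rate $\varepsilon$, and assign the market consumers to items.
> 2. Let $P_j$ be the $\lceil\varepsilon B/2\rceil$-th highest value for $j$ in $X$. Discard $j$ if $P_j$ is undefined or zero.
> 3. For $l\ge0$, let $p_{jl}=(1+\varepsilon)^{-l}P_j$, and draw $\xi_{jl}$ independently and uniformly from $[1,1+\varepsilon]$. Let $N_{jl}$ count the consumers assigned to $j$ who bid at least $p_{jl}$.
> 4. An *offer* $(l,c)$ for item $j$ has score $\xi_{jl}p_{jl}c$. It is *admissible* if $c\le N_{jl}$ and its score is at least $\tau P_j$.
> 5. Select at most one admissible offer per item, with quantities in $\mathcal I$, to maximize the total score. Break ties by a fixed order on selections.
>
> **Output**: For each selected offer, serve the $c$ consumers of lowest index among the $N_{jl}$. Each pays the smallest bid with which she would still be served.

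Only finitely many offers can ever be admissible, since $c\le n$.

**Lemma 6.** *Mech-BSS is truthful in expectation. If $B\ge80k/\varepsilon^3$, its expected revenue is at least $(1-6\varepsilon)Q/k$ for every $B$-sale of revenue $Q$.*

*Proof.* *Truthfulness.* Suppose that a served consumer raises her bid. This can only add admissible selections. If the chosen selection is unchanged, she is still served. Otherwise the new selection was not admissible before. Its offer for her item then has $c=N_{jl}$ with her included, so she is served again. The allocation is thus monotone in her bid, and threshold payments make it truthful.

*The score is large.* Fix an item $j$ of the sale, and let $T$ consist of the $\lfloor B/4\rfloor$ consumers who value it most. Consider the following events.

1. At least $\varepsilon B/2$ members of $C_j$ are sampled.
2. Fewer than $\varepsilon B/2$ members of $T$ are sampled.
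3. At least $\tau$ members of $T$ are assigned to $j$.
4. At least $(1-2\varepsilon)|C_j|/k$ members of $C_j$ are assigned to $j$.

The count in the third event has mean at least $B/(5k)\ge2\tau$. By Chebyshev's inequality, the four failure probabilities sum to at most
$$\frac8{\varepsilon B}+\frac2\tau+\frac k{\varepsilon^2B}\le\varepsilon.$$

Suppose that all four events hold. The first gives $P_j\ge p_j^*$, and the next two give $N_{j0}\ge\tau$. Let $p_{jl}$ be the largest grid price not exceeding $p_j^*$, and let $c=\lceil(1-2\varepsilon)|C_j|/k\rceil$. If $p_{jl}c\ge\tau P_j$, then $(l,c)$ is admissible. Otherwise $(0,\tau)$ is admissible and has score at least $p_{jl}c$. Either offer uses at most $|C_j|$ copies, so these offers are jointly feasible over all $j$. The expected score of the chosen selection is therefore at least $(1-4\varepsilon)Q/k$.

*The payments are close to the score.* Fix an item $j$. Condition on all randomness except its multipliers, and drop the index $j$. Let $\Gamma(c)$ be the best total score of the other items when $c$ copies of this item are produced. Let $M_l$ be the best score of an admissible selection that offers this item at a price below $p_l$, or $-\infty$ if there is none. Note that $M_l$ does not depend on $\xi_l$.

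Call $l$ *bad* if an offer $(l,c)$ is chosen and one of its buyers pays less than $p_l$. That buyer would still be served with some bid below $p_l$. Lowering her bid only removes admissible selections, and it must remove the chosen one. Hence $c=N_l$.

The selection chosen after she lowers her bid uses a price below $p_l$, so its score is at most $M_l$. Selections without this item remain admissible, so $M_l\ge\Gamma(0)$. Write $s=\xi_lp_lN_l$, and consider the offer $(l,N_l-1)$ after she lowers her bid. If it is not admissible, then
$$\tau P\le s<\tau P+2p_l.$$
If it is admissible, it can replace $(l,N_l)$ in the original selection. Then
$$\Gamma(N_l)+s-2p_l\le M_l\le\Gamma(N_l)+s.$$

In either case $s$ lies in one of two intervals of length $2p_l$ that do not depend on $\xi_l$. But $s$ is uniform on an interval of length $\varepsilon p_lN_l$. Therefore
$$\Pr[l\text{ is bad}]\le\frac4{\varepsilon N_l}\Pr[M_l\ge\Gamma(0)]\le\frac4{\varepsilon N_l}\Pr[\text{the item is sold}].$$
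The last step holds because $M_l=\Gamma(0)$ has probability zero, while $M_l>\Gamma(0)$ forces the item to be sold.

When $l$ is bad, the payments fall short of $p_lN_l$ by at most $p_lN_l$. Since $\sum_lp_l\le2P/\varepsilon$, the expected shortfall on this item is at most
$$\frac{8P}{\varepsilon^2}\Pr[\text{the item is sold}]=\varepsilon\tau P\Pr[\text{the item is sold}].$$
A sold item has score at least $\tau P$. So the expected shortfall is at most $\varepsilon$ times the item's expected score.

Summing over items, the expected revenue is at least $1/(1+\varepsilon)-\varepsilon\ge1-2\varepsilon$ times the expected score. □

Items with few buyers can be handled with one price and one copy each.

**Lemma 7.** *For every integer $B_0\ge k$ there is a mechanism, truthful in expectation, whose expected revenue is at least $Q/(160B_0)$ for every $2$-sale of revenue $Q$ with at most $B_0$ buyers per item.*

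*Proof.* Sample at rate $1/4$ and assign the market consumers to items. For item $j$, let $y_1\ge y_2\ge\cdots$ be the sampled values, padded with zeros. Choose $s_j\le B_0$ to maximize $sy_s$, and set $P_j=y_{s_j}$. Call $j$ *available* if $P_j>0$ and some consumer assigned to it bids at least $P_j$.

Produce one copy each of a feasible set of available items that maximizes $\sum_jP_j$, breaking ties by a fixed order. Sell each at price $P_j$ to the qualifying consumer of lowest index. A bid matters only through whether it reaches $P_j$, so this is truthful.

Fix an item $j$ of the sale, put $c=|C_j|$, and list all consumers by nonincreasing value for $j$. By the gambler's ruin formula, with probability at least $2/3$ every prefix has at least as many market consumers as sampled ones. With probability at least $7/16$, at least $c/8$ of the first $c$ consumers are sampled. For $c\le8$ this follows from $c\ge2$, and for $c>8$ from the binomial median bound.

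Both events thus hold with probability at least $5/48$. In that case $s_jP_j\ge cp_j^*/8$, and at least $s_j$ market consumers value $j$ at $P_j$ or more. The item is then available with probability at least $1-(1-1/k)^{s_j}\ge s_j/(2B_0)$. Hence
$$\mathbb E[P_j\mathbf 1_{j\text{ available}}]\ge\frac5{48}\cdot\frac{cp_j^*}{16B_0}\ge\frac{cp^*_j}{160B_0}.$$
The available items of the sale are jointly feasible, so summing over $j$ proves the lemma. □

### 4.2 Lower Bound and the Exact Limit

Let $\nu$ be a distribution on the nonempty subsets of $\{0,\dots,L-1\}$ of size at most $k$. For an integer $R\ge2$, form disjoint pools with $R^l$ items in pool $l$. This uses at most $2R^{L-1}$ items. A *$\nu$-type* draws $E\sim\nu$, picks a uniform item from each pool in $E$, and has value $R^{-\min E}$ for exactly these items.

**Lemma 8.** *There is a constant $C=C(\nu,\varepsilon)$ such that for every $B$ there are integers $n$ and $R\in[1/\varepsilon,CB]$ with the following property. Consider a mechanism for $n$ consumers and unlimited supply. Suppose that, for every consumer and all reports of the others, a random $\nu$-type has expected ratio of payment to value at most $\eta$. Then the competitive ratio is at least $(1-2\varepsilon)/\eta$.*

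*Proof.* Let $\nu_l=\Pr[\min E=l]$, and let $\nu_*$ be the smallest positive $\nu_l$. Put
$$\mu_0=\frac{4B}{\varepsilon\nu_*},\qquad R=\Big\lceil\frac{\mu_0+1}\varepsilon\Big\rceil,\qquad\Sigma=\sum_l\nu_lR^l,\qquad n=\lceil\mu_0\Sigma\rceil.$$
Then $\mu=n/\Sigma$ lies in $[\mu_0,\mu_0+1]$. Draw the consumers independently like $\nu$-types, except that $E$ has probability $\nu(E)R^{\min E}/\Sigma$. Call $\min E$ the consumer's level. The expected total value is $\mu$, and the expected revenue of the mechanism is at most $\eta\mu$.

Call an item of pool $l$ *good* if it was picked by at least $B$ consumers of level $l$ and by none of smaller level. Sell each good item at price $R^{-l}$ to all who picked it, and price the rest at $\infty$. This outcome is envy-free.

Condition on the type of one consumer, of level $l$, and consider her item in pool $l$. The expected number of consumers of smaller level who pick it is at most $\mu/R\le\varepsilon$. The number of other consumers of level $l$ who pick it is binomial with mean at least $\mu\nu_l-1\ge2B/\varepsilon$. By Chebyshev's inequality, this number is below $B$ with probability at most $\varepsilon$. So she pays her full value with probability at least $1-2\varepsilon$. Thus $\mathbb E[\mathrm{OPT}_B]\ge(1-2\varepsilon)\mu$. □

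**Theorem 2.** *For all $k\ge1$ and $m,B\ge2$, we have $\rho_k(m,B)=O(k)$. If $B\ge80k/\varepsilon^3$, then $\rho_k(m,B)\le k/(1-6\varepsilon)$. Conversely, there is a constant $C=C(k,\varepsilon)$ such that $\rho_k(m,B)\ge(1-3\varepsilon)k$ whenever $m\ge CB^{k-1}$, even with unlimited supply.*

*Proof.* The second claim is Lemma 6. For the first, let $B_0=80\cdot20^3k$. Use Lemma 6 with $\varepsilon=1/20$ against the items with at least $B_0$ buyers, use Lemma 7 against the rest, and mix.

For the lower bound, let $L=k$, and let $\nu$ be uniform on the $k$ sets $\{l,\dots,k-1\}$. A $\nu$-type can be generated by first picking one item from every pool and then choosing $l$. Given the picks, the $k$ possible types are nested. So Lemma 4 allows
$$\eta=\frac R{k(R-1)}\le\frac1{k(1-\varepsilon)}$$
in Lemma 8. □

**Theorem 3.** *Let $\gamma>0$ be a non-integer, and let $m,B\to\infty$ with $\ln m/\ln B\to\gamma$. Then, uniformly in $k\ge1$,*
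$$\rho_k(m,B)=\min\{k,\lceil\gamma\rceil\}+o(1).$$
*Without a restriction on the valuations, both $\rho(m,B)$ and $\rho^u(m,B)$ converge to $\lceil\gamma\rceil$.*

*Proof.* Fix $\varepsilon$. In (2) we have $\log_Rm\to\gamma$. So Lemma 2 eventually gives $\rho^u(m,B)\le\lceil\gamma\rceil/(1-10\varepsilon)$. For the finitely many $k<\lceil\gamma\rceil$, Theorem 2 eventually gives $\rho_k(m,B)\le k/(1-6\varepsilon)$.

For the lower bound, let $k'=\min\{k,\lceil\gamma\rceil\}$. Since $k'-1<\gamma$, Theorem 2 eventually gives $\rho_k\ge\rho_{k'}\ge(1-3\varepsilon)k'$. Now let $\varepsilon\to0$. □

## 5 Bounded Set Size with Universal Truthfulness

The random assignment of Section 4 is truthful only in expectation. For universal truthfulness we return to the random partition of the items used in [1, 16]. Let $k\ge2$, and recall that
$$\frac1{e_k}=\frac1k\Big(1-\frac1k\Big)^{k-1}=\max_{0\le z\le1}z(1-z)^{k-1}.$$

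We use Theorem 5 of [1]. It concerns functions $f_j\ge0$ with $f_j(0)=0$ and $f_j(c)/c$ nonincreasing. It states that an $\alpha$-approximation oracle for a maximum weight independent set of copies yields a $2\alpha$-approximation for maximizing $\sum_jf_j(c_j)$ over $c\in\mathcal I\cap\{0,\dots,n\}^m$.

> **Algorithm** Mech-Post
>
> **Input**: reports $v$, system $\mathcal I$, parameters $B,k,\varepsilon$.
>
> 1. Put each item in $Y$ independently with probability $1/k$. Call $i$ *loyal* to $j$ if $S_i\cap Y=\{j\}$.
> 2. Sample at rate $\varepsilon$. Let $\pi_j(c)$ be the $\lceil(1-\varepsilon)\varepsilon\max\{c,\varepsilon B\}\rceil$-th highest value for $j$ among the sampled consumers loyal to $j$, or $0$ if there are too few.
> 3. Choose $c\in\mathcal I\cap\{0,\dots,n\}^m$ to maximize $\sum_jc_j\pi_j(c_j)$. Drop the items that contribute $0$.
>
> **Output**: Post prices $(1-\varepsilon)\pi_j(c_j)$ with stocks $c_j$. In a fixed order, each market consumer buys a best item in stock, if it gives her positive utility.

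**Theorem 4.** *If $B\ge2\varepsilon^{-4}\ln(m/\varepsilon)$, then $\rho_k^u(m,B)\le e_k/(1-10\varepsilon)$. Given an $\alpha$-approximation oracle, the ratio $2\alpha e_k/(1-10\varepsilon)$ is achieved by a universally truthful mechanism in polynomial time.*

*Proof.* The prices and stocks of Mech-Post do not depend on the reports in $Z$, so it is universally truthful.

Fix a $B$-sale of revenue $Q$. Let $\ell_j$ be the number of members of $C_j$ who are loyal to $j$. Then $\mathbb E[\ell_j]\ge|C_j|/e_k$, and $\ell_j=0$ unless $j\in Y$. Let $Q'$ be the sum of $p_j^*\ell_j$ over the items with $\ell_j\ge\varepsilon B$. Since $e_k\le3k$,
$$\mathbb E[Q']\ge\sum_jp_j^*\Big(\frac{|C_j|}{e_k}-\frac{\varepsilon B}k\Big)\ge(1-3\varepsilon)\frac Q{e_k}.$$

Condition on $Y$. For an item counted in $Q'$, at least $(1-\varepsilon)\varepsilon\ell_j$ of its loyal buyers are sampled, except with probability $e^{-\varepsilon^4B/2}\le\varepsilon/m$ by Chernoff's bound. In that case $\pi_j(\ell_j)\ge p_j^*$. So with probability at least $1-\varepsilon$, the optimum in line 3 is at least $Q'$.

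Next, apply Lemma 1 with $\Lambda=\ln(m/\varepsilon)$ to each item's loyal consumers, listed by nonincreasing value. With probability at least $1-\varepsilon$, every stocked item has at least
$$(1-3\varepsilon)\max\{c_j,\varepsilon B\}-\Lambda/\varepsilon^2\ge(1-4\varepsilon)c_j$$
loyal market consumers of value at least $\pi_j(c_j)$. Each of them buys $j$ unless it is sold out.

Thus, with probability at least $1-2\varepsilon$, the revenue is at least $(1-5\varepsilon)Q'$. Averaging over $Y$ proves the first claim. Since $\pi_j$ is nonincreasing, Theorem 5 of [1] applies to line 3 and proves the second. □

**Theorem 5.** *For every $k\ge2$ and $\delta>0$ there is a $\gamma_0$ such that $\rho_k^u(m,B)\ge e_k-\delta$ whenever $B\ge2$ and $m\ge B^{\gamma_0}$, even with unlimited supply.*

*Proof.* Let $D$ be a large integer. Identify the $L=k^{2D}$ levels with the strings in $[k]^{2D}$, in lexicographic order. To draw $E\sim\nu$, choose $d\in[D]$ and $w\in[k]^{d-1}$ uniformly. For each $a\in[k]$, let $l_a$ be an independent uniform string with prefix $wa$. Set $E=\{l_1<\cdots<l_k\}$, and let $j_a$ be the item picked from pool $l_a$.

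We bound $\eta$ in Lemma 8. It suffices to consider a deterministic truthful mechanism, one consumer, and fixed reports of the others. By truthfulness, all reports that win item $j$ pay the same price $\pi_j$. We set $\pi_j=\infty$ if no report wins $j$. A $\nu$-type pays either $0$ or $\min_a\pi_{j_a}$, and never more than her value $R^{-l_1}$.

Call an item of pool $l$ *cheap* if its price is at most $R^{-l}$. We bound the ratio of payment to value in three cases.

*Some $j_a$ with $a\ge2$ is cheap.* The ratio is then at most $1/R\le\varepsilon$.

*No picked item is cheap.* She cannot afford $j_1$. So the ratio is at most the sum of those terms $R^{l_1}\pi_{j_a}$, $a\ge2$, that do not exceed $1$. Given $d,w$ and $j_a$, the level $l_1$ is uniform over at least $k^D$ integers. For a fixed price $\pi$, the terms $R^l\pi\le1$ sum over $l$ to at most $2$. This case therefore contributes at most $2k^{1-D}$ in expectation.

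*Only $j_1$ is cheap.* The ratio is at most $1$, so we bound the probability of this case. For a string $u$, let $z(u)$ be the average, over the pools with prefix $u$, of the fraction of cheap items. The probability is
$$\mathbb E\Big[z(w1)\prod_{a\ge2}(1-z(wa))\Big]\le\mathbb E\big[z(w)(1-z(w))^{k-1}\big]+\sum_{a=1}^k\mathbb E|z(wa)-z(w)|.$$
The first term is at most $1/e_k$. Along a uniform string, $z$ is a martingale with values in $[0,1]$. Its expected squared increments sum to at most $1$. So at a uniform depth $d\in[D]$, the expected absolute increment is at most $1/\sqrt D$. The second term is thus at most $k/\sqrt D$.

Lemma 8 now applies with
$$\eta=\frac1{e_k}+\frac k{\sqrt D}+2k^{1-D}+\varepsilon.$$
Choose $D$ and $\varepsilon$ so that $(1-2\varepsilon)/\eta\ge e_k-\delta$. The construction uses at most $2(CB)^{L-1}$ items, which is at most $B^{\gamma_0}$ for some $\gamma_0$ depending only on $k$ and $\delta$. □

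## 6 Conclusions

We determined, up to a constant factor, how well truthful mechanisms can compete with envy-free pricing for unit demand consumers under general supply constraints. In several ranges we also found the leading constant. In all of these results, arbitrary independence systems are no harder in the worst case than unlimited supply.

The leading constant remains open when $B=\Theta(\ln m)$. It is also open when $m=B^\gamma$ for an integer $\gamma$, where our proofs place the unrestricted ratio between $\gamma-o(1)$ and $\gamma+1+o(1)$. For bounded set size, we do not know whether universally truthful mechanisms achieve $O(k)$ when $B$ is much smaller than $\ln m$.
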